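\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Optimal Horizon Dependence in Fully Quantum Reinforcement Learning,\\ and Why the Control Basis Must Be Trainable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fully quantum reinforcement learning framework of Tavakoli and Heidari, agent and environment interact through conditional quantum channels, and only the stored rewards are measured. The known guarantee is convergence to stationary points, and the sample complexity was left open.
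We determine its dependence on the effective horizon $H=1/(1-\gamma)$ and the accuracy $\varepsilon$, up to logarithms.
In every environment of dimension $d$, a learner that has one extra classical bit of memory and sees only rewards finds a \emph{globally} $\varepsilon$-optimal policy, in any policy class, after $\poly(d)\,H^3/\varepsilon^2$ steps, up to logarithms. No mixing or observability assumption is needed, and the bound does not depend on the size of the policy's quantum memory. We prove a matching lower bound in $H$ and $\varepsilon$, and we obtain horizon-free square-root regret.
The main tool is an exploration procedure after which the values of all coherent policies are nearly linear in $\poly(d)$ known features.
Finally, we show that these results depend on the trainable control basis. If the basis is fixed, $(H/\poly(d))^{\Omega(d)}$ trajectories are needed, even with unlimited quantum memory, on instances where a trainable basis needs $\poly(d,\log H)$.
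\end{abstract}

\section{Introduction}

A central question in reinforcement learning (RL) is how the cost of learning grows with the horizon. For a finite Markov decision process with a simulator, discount factor $\gamma$ and $H=1/(1-\gamma)$, an $\varepsilon$-optimal policy costs about $H^3/\varepsilon^2$ samples per state--action pair \cite{AMK13,SWWYY18}. In episodic problems with normalized returns, the number of episodes and the regret need only grow polylogarithmically with the horizon \cite{WDYK20,ZJD21}. Such bounds are called horizon-free. They rely on observing the state. Under partial observation, learning can be exponentially hard \cite{KAL16,JKKL20}.

Tavakoli and Heidari \cite{TH26} recently proposed a fully quantum RL (QRL) framework. The policy and the environment are conditional quantum channels (CQCs), the policy may choose the basis in which it conditions on the state, and rewards are stored and measured at the end. They give unbiased gradient estimators and prove convergence to stationary points. They list the sample complexity, including its dependence on $\gamma$, as open. Their motivation raises a second question: what is provably gained by making the control basis trainable?

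There are two reasons to expect that the classical rate fails in this framework. First, the learner sees only rewards, so the problem resembles a partially observed one. Second, coherent errors add up. If the environment rotates a qubit by an unknown angle at each step, evaluating a policy can require that angle to precision $\varepsilon/H^2$. Independent one-step experiments need $H^4/\varepsilon^2$ steps for this. Substituting optimal channel tomography \cite{MB25,CGOYZ26} into the usual simulation argument also gives $H^4/\varepsilon^2$, and it requires unrestricted access to the environment's input and output.

The closest learning result is due to Lumbreras et al.\ \cite{LHHFG26}. They consider a classical agent that probes a hidden quantum memory, and prove $\sqrt K$ regret over $K$ episodes with factors polynomial in the horizon and in an observability constant. Their dynamics may vary with time and their instruments are prescribed, so the two models are incomparable. Planning in known quantum environments was studied in \cite{BBA14}. Quantum speedups for classical decision processes \cite{WSKKR21,D26} assume a unitary oracle and its inverse, which a noisy environment does not provide. Refining an estimate with experiments of doubling length is the idea behind robust phase estimation \cite{KLY15}, long-sequence gate set tomography \cite{NGRSYB21} and optimal unitary tomography \cite{HKOT23}; see \cite{RIGKGHY26} for Lindbladians. We use this idea too. Those works estimate the parameters of a device, whereas we need to predict an arbitrary noisy channel under all long coherent feedback policies at once.

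\paragraph{Our contributions.}
We show that fully quantum RL has the classical dependence on horizon and accuracy. With $d$ the joint dimension of state and action, $\poly(d)H^3/\varepsilon^2$ steps suffice, up to logarithms, to estimate the value of \emph{every} policy within $\varepsilon$ (Theorem~\ref{thm:main}). This gives a global optimum in any policy class, including the parameterized circuits of \cite{TH26} and policies with arbitrarily large quantum memory. The learner runs CQC policies, measures only rewards, and uses one more classical bit than the policies it evaluates. The same method gives horizon-free regret (Theorem~\ref{thm:regret}).

The rate $H^3/\varepsilon^2$ is optimal, even for the class of all memoryless policies (Theorem~\ref{thm:lower}). Classical lower bounds do not imply this, because a policy that chooses its basis can leave an absorbing state.

We then show that the trainable basis is necessary. If the basis is fixed, the \emph{exponent} of the horizon grows linearly with the dimension (Theorem~\ref{thm:fixed}). Hence no bound $f(d)\poly(H)$ is possible, for any function $f$. The standard lower bounds for partial observation \cite{KAL16,JKKL20} let the number of states grow with the horizon. Ours holds at fixed dimension as $H\to\infty$.

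\section{Preliminaries}

\subsection{Conditional quantum channels}

\begin{definition}[\cite{TH26}]
Let $\{P_i\}$ be orthogonal projectors on a control register that sum to the identity. For each $i$, let $\{F_{i,x}\}_x$ be the Kraus operators of a channel on a target register. The associated CQC has Kraus operators $\sum_iP_i\otimes F_{i,x}$. It \emph{has basis $\mathcal B$} if every $P_i$ is diagonal in the orthonormal basis $\mathcal B$.
\end{definition}

A projective measurement of the control, followed by an outcome-dependent channel on the target, is a CQC: use disjoint labels $x$ for different $i$. A unitary $W=\sum_ie^{\mathrm i\phi_i}P_i$ on the control, tensored with a channel $\{F_x\}$ on the target, is also a CQC: take $F_{i,x}=e^{\mathrm i\phi_i}F_x$. This is phase kickback. Thus a CQC does act back on its control, and our learner makes use of this. The back-action is limited, however. For every CQC $\Pi$ and every operator $X$ on the target,
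\begin{equation}\label{eq:unital}
\Tr_{\rm target}\Pi(I\otimes X)=\sum_iP_i\,\Tr\sum_xF_{i,x}XF_{i,x}^\dagger=(\Tr X)\,I .
\end{equation}
In particular, one CQC cannot reset the control or swap it into the target.

For a Hermiticity-preserving map $\Psi$, put $\|\Psi\|=\max_\sigma\|\Psi(\sigma)\|_1$, where $\sigma$ ranges over states. This is the induced trace norm on Hermitian operators. It is submultiplicative, and channels have norm $1$.

\subsection{Barycentric spanners}

\begin{lemma}[\cite{AK08}]\label{lem:spanner}
Every bounded subset of $\mathbb R^m$ contains at most $m$ vectors such that each element of the set is a linear combination of them with coefficients in $[-2,2]$.
\end{lemma}
\begin{proof}
Within the span of the set, choose a basis from the set whose absolute determinant is at least half the supremum, and apply Cramer's rule.
\end{proof}
We call these vectors, or the objects that index them, a \emph{spanner}.

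\section{The learning problem}

\subsection{Policies, environment, and return}

Let $S$ and $A$ be the state and action registers, and let $d=\dim(S\otimes A)$. We also allow the agent a finite-dimensional memory $M$, initially $|0\rangle$, which the environment does not touch. The policies of \cite{TH26} have trivial $M$, and we call them memoryless. A \emph{policy} $\pi=(\Pi_0,\Pi_1,\dots)$ is a sequence of CQCs with control $S$ and target $AM$.

After each policy step, the environment applies a fixed channel to $SA$ and a fresh reward register. That register is then swapped into storage and is eventually measured, with an outcome in $[0,1]$. Our upper bounds hold for every such channel. Our lower bounds use CQCs controlled by $A$, as \cite{TH26} requires.

Let $\cE$ be the induced channel on $SA$, and let $0\le R\le I$ be the observable on $SA$ that gives the mean reward. Both are extended by the identity on $M$. Let $\rho_0$ be the initial state of $SA$. The state after the $t$-th policy step and the mean reward at time $t$ are
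\[
\sigma_0=\Pi_0(\rho_0\otimes\proj0),\qquad \sigma_t=\Pi_t\,\cE(\sigma_{t-1}),\qquad \mu_t(\pi)=\Tr(R\sigma_t).
\]
The discounted value is $v(\pi)=\sum_{t\ge0}\gamma^t\mu_t(\pi)\in[0,H]$. A policy $\pi$ in a class $\cP$ is \emph{$\varepsilon$-optimal} if $v(\pi)\ge\sup_{\cP}v-\varepsilon$.

\subsection{Learners}

The environment and $\rho_0$ are unknown. A \emph{reward-only learner} repeatedly chooses a policy, possibly at random, runs it from $\rho_0$ for a chosen number of steps, and receives the measured rewards. Each such run is a \emph{trajectory}. The learner's policies may use one classical bit $b$ in addition to $M$. The learner is never told the contents of $S$, $A$, $M$ or $b$.

The notation $\tO$ hides a fixed polynomial in $d$ and in the logarithms of the other parameters: horizons, inverse accuracies, the number of episodes, and the inverse failure probability $1/\delta$. It hides no dependence on the environment or on $\dim M$. We count interactions and do not restrict classical computation.

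\section{Learning with a trainable control basis}

\subsection{Linearizing the value}

The mean reward $\mu_t$ is a polynomial of degree $t$ in $\cE$. Our plan is to locate $\cE$ well enough that this polynomial can be linearized for all policies at once. This calls for a suitable distance between channels.

A \emph{window} $w$ of length $|w|=\ell\ge1$ is a list $\Lambda_1,\dots,\Lambda_{\ell-1}$ of CQCs with control $S$ and target $AM$. For channels $\cF,\cF'$ on $SA$, define
\[
\Phi_w(\cF)=\cF\Lambda_{\ell-1}\cF\cdots\Lambda_1\cF,
\qquad
\dist_n(\cF',\cF)=\sup_{|w|\le n}\frac{\|\Phi_w(\cF')-\Phi_w(\cF)\|}{\sqrt{|w|}} .
\]
The square root reflects the cost of sampling. With $N$ steps we can repeat a window of length $\ell$ about $N/\ell$ times, which gives error $\sqrt{\ell/N}$. After normalization, windows of all lengths therefore cost the same.

The square root is also just strong enough to control the Taylor remainder. Write
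\[
\Phi_w^{\cF}(\cF')=\Phi_w(\cF)+D\Phi_w(\cF)[\cF'-\cF]
\]
for the first-order expansion of $\Phi_w$ at $\cF$.

\begin{lemma}\label{lem:linear}
For all channels $\cF,\cF'$, we have $\dist_{2n}(\cF',\cF)\le\sqrt2\,\dist_n(\cF',\cF)$. Moreover, every window of length $\ell\le n$ satisfies
\[
\|\Phi_w(\cF')-\Phi^{\cF}_w(\cF')\|\le\tfrac12\,\ell\,\lceil\log_2\ell\rceil\,\dist_n(\cF',\cF)^2 .
\]
\end{lemma}
\begin{proof}
A window of length $\ell\ge2$ splits as $\Phi_w=\Phi_{w_2}\Lambda\Phi_{w_1}$, with lengths $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$. Put $\Delta_w=\Phi_w(\cF')-\Phi_w(\cF)$. Then $\|\Delta_w\|\le\|\Delta_{w_1}\|+\|\Delta_{w_2}\|$, and the first claim follows from $\sqrt{\ell_1}+\sqrt{\ell_2}\le\sqrt{2\ell}$.

The remainder $r_w=\Phi_w(\cF')-\Phi_w^{\cF}(\cF')$ vanishes when $\ell=1$. For $\ell\ge 2$, the product rule gives
\[
r_w=r_{w_2}\Lambda\Phi_{w_1}(\cF)+\Phi_{w_2}(\cF)\Lambda r_{w_1}+\Delta_{w_2}\Lambda\Delta_{w_1}.
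\]
The last term has norm at most $\sqrt{\ell_1\ell_2}\,\dist_n^2\le\frac\ell2\dist_n^2$. Since $\lceil\log_2\ell_i\rceil\le\lceil\log_2\ell\rceil-1$, the second claim follows by induction.
\end{proof}

So once $\dist_n(\cE,\cF)$ is slightly below $n^{-1/2}$, all windows of length at most $n$ are nearly affine functions of $\cE$. A spanner then selects $d^4$ experiments that control all the others. Running them halves the distance, which allows us to double $n$.

These experiments require state preparations and measurements that the learner does not have. We simulate them with measurements in varying bases, and we transmit the result through the reward. How well this works depends on the \emph{influence}
\[
g_*=\sup_{\Pi,\sigma}\big|\Tr\big(R\,\Pi\,\cE(\sigma)\big)-r_0\big|,\qquad r_0=\Tr(R)/d,
\]
where $\Pi$ ranges over CQCs and $\sigma$ over states of $SAM$. Small influence makes transmission noisy. It also makes errors in the model less harmful, and the two effects cancel. This is why no observability assumption appears.

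\begin{proposition}[Linearization of all policies]\label{prop:explore}
Let $n$ be a power of two, let $0<\zeta\le1$, and put $G=\max\{g_*,\zeta\}$. There is a reward-only learner, not given $g_*$, with the following guarantee with probability at least $1-\delta$. It uses $\tO(n/(\zeta G))$ steps and outputs bounded features $\varphi_t(\pi)\in\mathbb R^m$, with $m\le16d^{12}$, such that for a single unknown vector $\xi$,
\[
|\mu_t(\pi)-\langle\varphi_t(\pi),\xi\rangle|\le\zeta\qquad\text{for all policies $\pi$ and all }t\le4n .
\]
It works in $\tO(1)$ rounds. Each round consists of blocks of at most $n+5$ steps, which are chosen at the start of the round and can be started from any state.
\end{proposition}

The proof is in Appendices~\ref{app:readout} and~\ref{app:explore}.

\subsection{Infinite-horizon optimization}

Given the features, the values of $\poly(d)$ policies determine the values of all others. Algorithm~\ref{alg:main} summarizes the procedure.

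\begin{algorithm}[ht]
\caption{Evaluating all policies from rewards}\label{alg:main}
\begin{algorithmic}[1]
\State Find a three-step routine that transmits the bit $b$ through the reward, or certify $g_*\le\zeta$
\If{a routine was found}
\State Fit a channel $\cF_0$ to windows of length $1$
\For{$j=0,1,\dots$ until the linearization error is at most $\zeta$}
\State Choose a spanner of the derivatives at $\cF_j$ of experiments of length at most $\min\{2^{j+1},n\}$
\State Run these experiments and fit a channel $\cF_{j+1}$ close to $\cF_j$
\EndFor
\EndIf
\State Form $\varphi(\pi)=\sum_{t\le4n}\gamma^t\varphi_t(\pi)$, and choose a spanner $\{\pi_i\}$, so that $\varphi(\pi)=\sum_ic_i(\pi)\varphi(\pi_i)$
\State Estimate each $v(\pi_i)$ by an average $\widehat v_i$ of measured returns
\State \textbf{return} $\widehat v(\pi)=\sum_ic_i(\pi)\widehat v_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global optimization at the classical rate]\label{thm:main}
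For every environment, every memory $M$ and every $0<\varepsilon\le H$, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg:main} uses $\tO(H^3/\varepsilon^2)$ steps in $\tO(H^2/\varepsilon^2)$ trajectories, and
\[
\sup_\pi|\widehat v(\pi)-v(\pi)|\le\varepsilon .
\]
Consequently, in every class $\cP$, any policy that maximizes $\widehat v$ within $\varepsilon$ is $3\varepsilon$-optimal.
\end{theorem}
\begin{proof}
Put $\varepsilon'=\varepsilon/(8m+2)$ and $\zeta=\varepsilon'/H$. Let $n$ be the least power of two with $4n\ge H\ln(H/\varepsilon')$, so that times after $4n$ contribute at most $\varepsilon'$ to any value. Proposition~\ref{prop:explore} costs at most $\tO(n/\zeta^2)=\tO(H^3/\varepsilon^2)$ steps, with one trajectory per round. It gives $|v(\pi)-\langle\varphi(\pi),\xi\rangle|\le2\varepsilon'$ for all $\pi$.

By Hoeffding's inequality, $\tO(H^2/\varepsilon^2)$ trajectories of length $4n+1$ give $|\widehat v_i-v(\pi_i)|\le2\varepsilon'$ for all $i$. Since $\sum_i|c_i(\pi)|\le2m$, we obtain $|\widehat v(\pi)-v(\pi)|\le2\varepsilon'+2m\cdot4\varepsilon'=\varepsilon$.
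\end{proof}

\subsection{Finite-horizon regret}

Now suppose that the learner plays $K$ trajectories of $T$ steps each, and let $v^{(T)}(\pi)=\sum_{t<T}\mu_t(\pi)$. Write $\pi_k$ for the possibly randomized policy run in the $k$-th trajectory. It need not belong to the class $\cP$ that the learner competes with.

\begin{theorem}[Horizon-free regret]\label{thm:regret}
For every class $\cP$ of policies with memory $M$ and every $T\ge12$, there is a reward-only learner such that in every environment, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\Big(\sup_{\pi\in\cP}v^{(T)}(\pi)-v^{(T)}(\pi_k)\Big)\le\tO\big(T\sqrt K\big).
\]
\end{theorem}

When returns are normalized to $[0,1]$, the horizon enters only through logarithms. Exploring and then committing would give $K^{2/3}$. We do better because exploration only has to make the \emph{second-order} error small, after which the problem is a linear bandit. The proof is in Appendix~\ref{app:regret}.

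\section{Lower bounds}

\subsection{Optimality in horizon and accuracy}

\begin{theorem}\label{thm:lower}
Let $H\ge100$ and $0<\varepsilon\le H/2000$. There are two environments with $\dim S=103$ and $\dim A=2$ such that the following holds. Any algorithm that, in both environments, outputs an $\varepsilon$-optimal policy among all memoryless policies with probability at least $2/3$ needs $\Omega(H^3/\varepsilon^2)$ steps. This holds even if the algorithm may query the environment on arbitrary inputs and process the outputs arbitrarily.
\end{theorem}

As in \cite{AMK13}, the agent must choose between two nearly equal rates of leakage from good states to bad ones. The new difficulty is that kickback can move bad states to good ones. We prevent this by giving the bad states high entropy and by requiring both actions in the good states. The agent then has no action left with which to flag the bad states, and \eqref{eq:unital} forbids recovery. The proof is in Appendix~\ref{app:lower}.

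\subsection{The cost of a fixed control basis}

Fix an orthonormal basis $\mathcal B$ of $S$. A \emph{fixed-basis learner} runs trajectories one after another, and acts on $S$ only through CQCs with basis $\mathcal B$. It is otherwise much stronger than a reward-only learner. It may keep unlimited quantum memory across trajectories, and it may measure its own registers and the rewards at any time. Let $\cP_{\mathcal B}$ be the class of policies with basis $\mathcal B$ and any given memory $M$.

\begin{theorem}[A fixed basis makes the horizon exponent unbounded]\label{thm:fixed}
There is an absolute constant $C$ such that for all $k\ge1$ and $H\ge Ck^3$, there are a basis $\mathcal B$ and a family of environments with $\dim S\le Ck$ and $\dim A=2$ with the following property. Every fixed-basis learner that outputs an $(H/10)$-optimal policy in $\cP_{\mathcal B}$ with probability at least $2/3$ throughout the family needs at least
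\[
\Big(\frac{H}{Ck^3}\Big)^{k/2}
\]
trajectories.
\end{theorem}

By conjugating the environments, $\mathcal B$ can be taken to be any prescribed basis. Theorem~\ref{thm:main} solves the same task with $\poly(k,\log H)$ trajectories. So a trainable basis is needed during learning even when the policy being sought has a fixed basis.

The hard environment passes a hidden sign through $k$ stages. In each stage the sign survives only if the agent cancels an unknown rotation frequency to precision about $1/H$. No effect is visible until all $k$ frequencies have been matched. The proof is in Appendix~\ref{app:fixed}.

\section{Conclusion and future work}

With a trainable control basis, global optimization in fully quantum RL costs $H^3/\varepsilon^2$ steps, up to logarithms and a polynomial in the dimension. Coherent dynamics, quantum memory and reward-only feedback do not raise the exponent of the horizon. With a fixed basis, that exponent grows at least linearly with the dimension.

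\paragraph{Limitations and future work.}
Our bounds are statistical. Finding spanners, fitting channels and maximizing $\widehat v$ are nonconvex problems, and we make no claim about running time. The polynomial in $d$ is large and has not been optimized, and $d$ is exponential in the number of qubits. The environment is assumed to be time-independent. Exploration uses one extra bit and time-dependent, nonunitary CQCs, so the theorems do not apply to gradient ascent within a stationary ansatz. It remains open whether the extra bit can be removed, and whether the factor $T$ in Theorem~\ref{thm:regret} is necessary.

\begin{thebibliography}{99}\small
\bibitem{AMCHC25} R.~Allen, F.~Machado, I.~Chuang, H.-Y.~Huang, S.~Choi. Quantum computing enhanced sensing. arXiv:2501.07625, 2025.
\bibitem{ABW09} A.~Ambainis, J.~Bouda, A.~Winter. Nonmalleable encryption of quantum information. \emph{J. Math. Phys.} 50, 2009.
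\bibitem{AK08} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{AMK13} M.~G.~Azar, R.~Munos, H.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{BBA14} J.~Barry, D.~Barry, S.~Aaronson. Quantum partially observable Markov decision processes. \emph{Phys. Rev. A} 90, 032311, 2014.
\bibitem{CGOYZ26} K.~Chen, F.~Girardi, A.~Oufkir, N.~Yu, Z.~Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369, 2026.
\bibitem{D26} J.~F.~Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
\bibitem{HKOT23} J.~Haah, R.~Kothari, R.~O'Donnell, E.~Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023.
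\bibitem{JKKL20} C.~Jin, S.~Kakade, A.~Krishnamurthy, Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
\bibitem{KLY15} S.~Kimmel, G.~H.~Low, T.~Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A} 92, 062315, 2015.
\bibitem{KAL16} A.~Krishnamurthy, A.~Agarwal, J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem{LSW20} T.~Lattimore, C.~Szepesv\'ari, G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{LHHFG26} J.~Lumbreras, R.~C.~Huang, Y.~Hu, M.~Fanizza, M.~Gu. Reinforcement learning for quantum processes with memory. arXiv:2603.25138, 2026.
\bibitem{MB25} A.~A.~Mele, L.~Bittel. Optimal learning of quantum channels in diamond distance. arXiv preprint, 2025.
\bibitem{NGRSYB21} E.~Nielsen, J.~K.~Gamble, K.~Rudinger, T.~Scholten, K.~Young, R.~Blume-Kohout. Gate set tomography. \emph{Quantum} 5, 557, 2021.
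\bibitem{PHOW20} T.~Peng, A.~Harrow, M.~Ozols, X.~Wu. Simulating large quantum circuits on a small quantum computer. \emph{Phys. Rev. Lett.} 125, 150504, 2020.
\bibitem{RIGKGHY26} N.~Romanov, P.~Ivashkov, W.~Gong, I.~Kannan, A.~Gu, H.-Y.~Hu, S.~Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188, 2026.
\bibitem{SWWYY18} A.~Sidford, M.~Wang, X.~Wu, L.~Yang, Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{TH26} A.~Tavakoli, M.~Heidari. A new framework for quantum reinforcement learning. arXiv:2611.14731, 2026.
\bibitem{WSKKR21} D.~Wang, A.~Sundaram, R.~Kothari, A.~Kapoor, M.~Roetteler. Quantum algorithms for reinforcement learning with a generative model. \emph{ICML}, 2021.
\bibitem{WDYK20} R.~Wang, S.~Du, L.~Yang, S.~Kakade. Is long horizon RL more difficult than short horizon RL? \emph{NeurIPS}, 2020.
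\bibitem{ZJD21} Z.~Zhang, X.~Ji, S.~Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Estimating windows from rewards}\label{app:readout}

In this appendix and the next, every empirical average is controlled by Hoeffding's inequality. There are $\tO(1)$ averages in total, so a union bound costs only a logarithmic factor. We argue on the event that all of them are accurate. Recall that $G=\max\{g_*,\zeta\}$.

\begin{lemma}\label{lem:readout}
There is a calibration procedure, using $\tO(G^{-2})$ steps in $\tO(1)$ rounds, that either certifies $g_*\le\zeta$ or returns a number $\bar g$ with $G\le\bar g\le\poly(d)\,G$.

In the second case, let $w$ be a window of length $\ell$, let $\sigma$ be a state of $SAM$, let $O$ be an observable on $SAM$ of operator norm at most $1$, and let $0<\eta\le1$. Then $\Tr(O\,\Phi_w(\cE)(\sigma))$ can be estimated within $\eta$ using $\tO(\ell/(G^2\eta^2))$ steps, in one round of blocks of length at most $\ell+5$.
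\end{lemma}

\subsection{Four operations}

We identify a unit vector with its projector. Each of the following is one policy step, and is followed by an environment step.
\begin{itemize}
\item \textsc{Scramble} applies a uniformly random Weyl (generalized Pauli) unitary to $S$, replaces $A$ by the maximally mixed state, and resets $M$. It either keeps $b$ or sets it to a chosen value.
\item \textsc{Herald}$(\psi,\tau)$ measures $\{\psi,I-\psi\}$ on $S$, prepares $AM$ in the state $\tau$, and sets $b=0$ unless the outcome is $\psi$.
\item \textsc{Test}$(\chi,N)$ measures $\{\chi,I-\chi\}$ on $S$ and $\{N,I-N\}$ on $AM$, where $0\le N\le I$. It sets $b=0$ unless the outcomes are $\chi$ and $N$.
\item \textsc{If}$(\Pi)$ applies the CQC $\Pi$ if $b=1$, and does nothing if $b=0$.
\end{itemize}
All four are CQCs with control $S$, once the Weyl unitary has been drawn. The last one uses the projectors of $\Pi$.

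The learner discards its choice of Weyl unitary. Hence, whatever happened before, \textsc{Scramble} and the following environment step leave $SA$ in the state $\cE(I/d)$, uncorrelated with $b$ and with earlier rewards. Every block below begins with a \textsc{Scramble} that sets $b$, and only the last reward of a block is used. So blocks can start from any state, and they give independent samples.

Let $\omega$ be the marginal of $\cE(I/d)$ on $S$, and put $q_\psi=\Tr(\psi\omega)$. After \textsc{Scramble}, the step \textsc{Herald}$(\psi,\tau)$ succeeds with probability $q_\psi$, and on success it leaves the state $\psi\otimes\tau$.

\subsection{Decomposing states and observables}

We expand in product operators, as in circuit cutting \cite{PHOW20}. Let $\{\chi_j\}$ be the basis of Hermitian operators on $S$ formed by the pure states $|i\rangle$, $(|i\rangle+|i'\rangle)/\sqrt2$ and $(|i\rangle+\mathrm i|i'\rangle)/\sqrt2$, for $i<i'$. Its dual basis $\{\chi^j\}$ has entries bounded by an absolute constant. A Hermitian operator $X$ on $SAM$ equals $\sum_j\chi_j\otimes X_j$, where $X_j=\Tr_S((\chi^j\otimes I)X)$. In both the trace norm and the operator norm, $X_j$ is at most $\poly(d)$ times as large as $X$.

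Split each $X_j$ into its positive and negative parts. Then $\sigma$ becomes a real combination of states $\chi_j\otimes\tau$, and $O$ becomes a real combination of effects $\chi_j\otimes N$. The number of terms and the coefficients are at most $\poly(d)$, independently of $M$.

The probabilities $q_{\chi_j}$ may be very small, so we make one more substitution. Put $s=1/(4\sqrt d)$. For a computational basis vector $e$, let $\Psi_e$ consist of $e$ and the normalizations of the vectors $e\pm s\chi_j$. Some $e$ has $q_e\ge1/d$. Whenever $q_e\ge1/(2d)$, the triangle inequality for $\|\omega^{1/2}(\cdot)\|$ gives
\[
q_\psi\ge\frac{(1/\sqrt{2d}-s)^2}{(1+s)^2}\ge\frac1{8d}\qquad(\psi\in\Psi_e).
\]
In addition,
\[
2s^2\proj{\chi_j}=\proj{e+s\chi_j}+\proj{e-s\chi_j}-2\proj e .
\]
We conclude the following.
\begin{itemize}
\item[$(\ast)$] If $q_e\ge1/(2d)$, then every state of $SAM$ is a known real combination of $\poly(d)$ states $\psi\otimes\tau$, with coefficients at most $\poly(d)$ in absolute value, where $\psi\in\Psi_e$ and $q_\psi\ge1/(8d)$.
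\end{itemize}

\subsection{Transmitting one bit}

A \emph{transmitter} is a triple $y=(\psi,\tau,\Pi)$ with $\psi\in\bigcup_e\Psi_e$. It runs \textsc{Scramble} keeping $b$, then \textsc{Herald}$(\psi,\tau)$, then \textsc{If}$(\Pi)$. Define
\[
k(\Pi,\sigma)=\Tr\big(R\,(\Pi-\mathrm{id})\,\cE(\sigma)\big).
\]
If $b=1$ with probability $p$ at the start, then the last reward has mean
\begin{equation}\label{eq:transmit}
c_y+g_y\,p,\qquad g_y=q_\psi\,k(\Pi,\psi\otimes\tau).
\end{equation}
Here $c_y$ is the mean when $b=0$, and it does not depend on the past.

For fixed $\psi$, the number $k(\Pi,\psi\otimes\tau)$ is a known bounded linear functional of the tensor $R\otimes\cE$, which has $d^6$ real coordinates. Take a spanner of these functionals for each $\psi$. This gives $\poly(d)$ \emph{candidate} transmitters. Let $g_{\max}$ be the largest $|g_y|$ among them. Every transmitter then has $|g_y|\le2d^6g_{\max}$. By $(\ast)$, it follows that $|k(\Pi,\sigma)|\le\poly(d)\,g_{\max}$ for all $\Pi$ and $\sigma$.

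Let $\Pi_W$ be \textsc{Scramble} with Weyl unitary $W$. Its mean reward, averaged over $W$, is $r_0$. Therefore
\[
\Tr(R\,\Pi\,\cE(\sigma))-r_0=k(\Pi,\sigma)-\Ex_W\,k(\Pi_W,\sigma).
\]
Conversely, $|k(\Pi,\sigma)|\le2g_*$, because the identity is a CQC. So for a known $1\le\Gamma\le\poly(d)$,
\begin{equation}\label{eq:gain}
g_*\le\Gamma g_{\max},\qquad g_{\max}\le2g_* .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:readout}}

For $a=1,\frac12,\frac14,\dots$, estimate $g_y$ within $a$ for every candidate, by running it with $b=0$ and with $b=1$. If some estimate has absolute value at least $3a$, select that candidate and stop. Otherwise $g_{\max}<4a$. In that case, if $a\le\zeta/(4\Gamma)$, stop and certify $g_*\le\zeta$, which is correct by \eqref{eq:gain}.

Consider the last value of $a$. Either $a=1$, or the previous round did not stop, so that $g_{\max}<8a$ and $\zeta<8\Gamma a$. In both cases $G\le8\Gamma a$. The total cost is therefore $\tO(G^{-2})$. If a candidate $y$ was selected, then $2a\le|g_y|\le2g_*$, so $\bar g=8\Gamma a$ satisfies $G\le\bar g\le8\Gamma G$.

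Now take any routine that ends with $\Pr[b=1]=p$, and append the transmitter $y$. Estimating $c_y$, $c_y+g_y$ and $c_y+g_yp$ within $a\eta/10$ determines $p$ within $\eta$, by \eqref{eq:transmit}. This takes $\tO(G^{-2}\eta^{-2})$ repetitions. We use two routines:
\begin{itemize}
\item \textsc{Scramble} with $b=1$, then \textsc{Herald}$(\psi,\tau)$. Here $p=q_\psi$.
\item The same two steps, then $\Lambda_1,\dots,\Lambda_{\ell-1}$, then \textsc{Test}$(\chi_j,N)$. Here
\[
p=q_\psi\Tr\big((\chi_j\otimes N)\,\Phi_w(\cE)(\psi\otimes\tau)\big).
\]
\end{itemize}
With the transmitter, the second routine has $\ell+5$ steps.

To finish the calibration, estimate each $q_e$ within $1/(4d)$ and choose the $e$ with the largest estimate. It satisfies $q_e\ge1/(2d)$. Given $w$, $\sigma$ and $O$, expand $\sigma$ by $(\ast)$ and expand $O$ in effects $\chi_j\otimes N$. Each resulting term is a ratio of the two probabilities above, with denominator at least $1/(8d)$. Estimating these $\poly(d)$ probabilities within $\eta/\poly(d)$ proves the lemma. \qed

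\section{Proof of Proposition~\ref{prop:explore}}\label{app:explore}

Write $R$, $\cE$ and $\rho_0$ in real coordinates, and set
\[
\xi=(1,R)\otimes(1,\cE)\otimes(1,\cE)\otimes(1,\rho_0).
\]
Its dimension is $m=(d^2+1)^2(d^4+1)^2\le16d^{12}$. The numbers $r_0$, $\mu_0(\pi)$ and $\mu_1(\pi)$ are known linear functions of $\xi$, so only $t\ge2$ needs attention.

Run the calibration of Lemma~\ref{lem:readout}, whose cost is within the budget since $G\ge\zeta$. If it certifies $g_*\le\zeta$, then $|\mu_t(\pi)-r_0|\le\zeta$ for all $t\ge1$, and we are done. Assume now that it returns $\bar g$. Put $D=d^4$ and $L=\log_2(4n)$.

\begin{lemma}[Halving the distance]\label{lem:halve}
Let $n'\le n$. Suppose that we know a channel $\cF$ and a number $u>0$ with
\[
\dist_{n'}(\cE,\cF)\le u\le\frac1{12DL\sqrt{n'}} .
\]
Then one round of $\tO(G^{-2}u^{-2})$ steps yields a channel $\cF'$ with $\dist_{n'}(\cE,\cF')\le u/2$.
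\end{lemma}
\begin{proof}
For a triple $z=(w,\sigma,O)$ as in Lemma~\ref{lem:readout} with $|w|\le n'$, define
\[
f_z(\mathcal X)=|w|^{-1/2}\Tr\big(O\,\Phi_w(\mathcal X)(\sigma)\big).
\]
Then $\dist_{n'}(\mathcal X,\mathcal X')=\sup_z|f_z(\mathcal X)-f_z(\mathcal X')|$. Let $\lambda_z$ be the derivative of $f_z$ at $\cF$. It is a known functional on the $D$-dimensional real space of Hermiticity-preserving maps on $SA$. By Lemma~\ref{lem:linear}, every channel $\mathcal X$ with $\dist_{n'}(\mathcal X,\cF)\le u$ satisfies
\begin{equation}\label{eq:beta}
|f_z(\mathcal X)-f_z(\cF)-\lambda_z(\mathcal X-\cF)|\le\beta:=\tfrac12\sqrt{n'}Lu^2\le\frac u{24D}.
\end{equation}

Choose a spanner $\{z_i\}$ of the bounded set $\{\lambda_z\}$. Estimate each $f_{z_i}(\cE)$ within $\eta=u/(16D)$. For a window of length $\ell$, this calls Lemma~\ref{lem:readout} with accuracy $\eta\sqrt\ell\le1$. The cost is $\tO(\ell/(G^2\eta^2\ell))=\tO(G^{-2}u^{-2})$ steps.

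Let $\cF'$ be any channel with $\dist_{n'}(\cF',\cF)\le u$ that matches all these estimates within $\eta$. Such a channel exists, since $\cE$ is one. By \eqref{eq:beta}, $|\lambda_{z_i}(\cE-\cF')|\le2\eta+2\beta$. Using the spanner and then \eqref{eq:beta} again, we get for every $z$
\[
|f_z(\cE)-f_z(\cF')|\le2D(2\eta+2\beta)+2\beta\le4D\eta+6D\beta\le u/2. \qedhere
\]
\end{proof}

Set $n_j=\min\{2^j,n\}$ and $u_j=2^{-j/2}/(24DL)$. We construct channels $\cF_j$ with $\dist_{n_j}(\cE,\cF_j)\le u_j$.

For windows of length $1$, the functions $f_z$ are linear. Estimate a spanner of them within $u_0/(4D)$, and let $\cF_0$ be any channel that matches the estimates to that accuracy. Then $\dist_1(\cE,\cF_0)\le u_0$.

Given $\cF_j$, Lemma~\ref{lem:linear} shows that $\dist_{n_{j+1}}(\cE,\cF_j)\le u:=\sqrt2u_j$. Since $u\sqrt{n_{j+1}}\le1/(12DL)$, Lemma~\ref{lem:halve} applies. It gives $\cF_{j+1}$ at distance at most $u/2=u_{j+1}$.

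Stop at the first $j$ with $2^j\ge n$ and $8\bar g\,nLu_j^2\le\zeta$, and put $\cF=\cF_j$. At this point $u_j^{-2}=\tO(n+n\bar g/\zeta)=\tO(nG/\zeta)$. There have been $\tO(1)$ rounds, and their total cost is $\tO(G^{-2}u_j^{-2})=\tO(n/(\zeta G))$. By Lemma~\ref{lem:linear}, $\dist_{4n}(\cE,\cF)\le2u_j$, and therefore
\begin{equation}\label{eq:final}
\|\Phi_w(\cE)-\Phi_w^{\cF}(\cE)\|\le8nLu_j^2\le\zeta/\bar g\qquad(|w|\le4n).
\end{equation}

Let $2\le t\le4n$, and let $w=(\Pi_1,\dots,\Pi_{t-2})$, which is a window of length $t-1$. Then
\[
\mu_t(\pi)=\Tr\big(R\;\Pi_t\,\cE\,\Pi_{t-1}\,\Phi_w(\cE)\,\Pi_0(\rho_0\otimes\proj0)\big).
\]
Replace $\Phi_w(\cE)$ by the affine expression $\Phi_w^{\cF}(\cE)$. The result is a known linear function of $\xi$, with coefficients bounded uniformly in $\pi$, and this defines $\varphi_t(\pi)$. The error is $\Tr(R\,\Pi_t\,\cE(X))$, where
\[
X=\Pi_{t-1}\big(\Phi_w(\cE)-\Phi^{\cF}_w(\cE)\big)(\sigma_0).
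\]
Both maps in the difference preserve the trace. So $X$ is Hermitian and traceless, and it equals $\frac12\|X\|_1$ times a difference of two states. By the definition of $g_*$ and \eqref{eq:final}, the error is at most $g_*\|X\|_1\le\zeta$ in absolute value. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We use phased elimination for misspecified linear bandits \cite{LSW20}, and include the short argument.

\begin{lemma}\label{lem:bandit}
Consider arms with payoffs in $[0,T]$ and known bounded features in $\mathbb R^m$, where $m\le\poly(d)$. Suppose that the mean payoffs are within $e$ of a linear function of the features. Then, with probability at least $1-\delta$, one can achieve regret $\tO(T\sqrt K+eK)$ over any number of plays up to $K$.
\end{lemma}
\begin{proof}
In phase $j=1,2,\dots$, choose a spanner of the surviving arms, and estimate its means within $2^{-j}T$ using $\tO(4^j)$ plays. As in Theorem~\ref{thm:main}, this estimates every surviving arm within $e_j=(2m+1)(e+2^{-j}T)$. Keep the arms whose estimate is within $3e_j$ of the supremum of the estimates.

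Every surviving arm within $e_j$ of optimal is kept, so the supremum of the means does not change. Every kept arm is within $5e_j$ of optimal. Hence phase $j$ has regret $\tO(2^jT)$, plus $\tO(e)$ per play. Summing over the phases, which satisfy $4^{j-1}\le K$, gives the claim.
\end{proof}

Put $\zeta=K^{-1/2}$, and let $n$ be the power of two with $T/4\le n<T/2$. Since $T\ge12$, we have $n+5\le T-1$. Run Proposition~\ref{prop:explore}, packing the blocks of each round greedily into times $1,\dots,T-1$ and padding with identities. Any two consecutive trajectories of a round contain at least $T-1$ block steps. So exploration uses $\tO(1/(\zeta G))$ trajectories.

At each time $t\ge1$, every policy has mean reward within $g_*$ of $r_0$. This includes the exploration policies, as one sees by conditioning on the classical bit $b$. These times therefore contribute regret at most
\[
2g_*T\cdot\tO(1/(\zeta G))\le\tO(T\sqrt K).
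\]

The blocks do not use time $0$, and $\mu_0$ is exactly linear in $\xi$. During exploration we choose $\Pi_0$ by a separate copy of Lemma~\ref{lem:bandit}, whose arms are all CQCs and whose payoff is the first reward. Time $0$ then contributes $\tO(\sqrt K)$. These bounds also hold if the $K$ trajectories run out during exploration.

After exploration, $v^{(T)}(\pi)$ is within $\zeta T$ of $\langle\sum_{t<T}\varphi_t(\pi),\xi\rangle$. Lemma~\ref{lem:bandit} with arm set $\cP$ bounds the remaining regret by $\tO(T\sqrt K+\zeta TK)=\tO(T\sqrt K)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The two environments}

Put $q=1/H$, $p=q/10$ and $\Delta=200\varepsilon/H^2\le q/10$. The register $S$ has three good states $s_0,s_1,s_2$ and $100$ bad states. Let $I_{\rm g}$ and $I_{\rm b}$ be the corresponding projectors. For environment $j\in\{0,1\}$, define
\[
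\lambda(s_0,0)=\lambda(s_1,1)=1,\qquad\lambda(s_2,j)=1-p,\qquad\lambda(s_2,1-j)=1-p-\Delta,
\]
and $\lambda=0$ otherwise. The environment measures $S$ and $A$, obtaining $(s,a)$. With probability $q+(1-q)\lambda(s,a)$, it replaces $S$ by $I_{\rm g}/3$ and pays $1$. Otherwise it replaces $S$ by $I_{\rm b}/100$ and pays $0$. The initial state is $I_{\rm g}/3\otimes I/2$.

\subsection{No policy is good in both environments}

Fix a memoryless policy $\pi$ and an environment $j$. Before the $t$-th policy step, the state has the form
\[
\rho_t=\tfrac13I_{\rm g}\otimes\alpha_t+\tfrac1{100}I_{\rm b}\otimes\beta_t,
\]
with $\alpha_t,\beta_t\ge0$ diagonal. Put $y_t=\Tr\alpha_t$, so that $y_0=1$ and $\mu_t=y_{t+1}$.

Since $\rho_t\le I\otimes(\alpha_t/3+\beta_t/100)$, equation \eqref{eq:unital} shows that each basis state of $S$ has probability at most $y_t/3+0.01$ in $\sigma_t$. For each action, $\lambda$ is nonzero on only two states. So both diagonal entries of $\alpha_{t+1}$ are at most $q+2(1/3+0.01)<0.7$. The same bound holds for $\alpha_0$. Let $w_t$ be the probability of $(s_2,j)$ in $\sigma_t$, and put $c=(1-q)(1-p/3)$. There are two cases.
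\begin{itemize}
\item If $y_t<3/4$, then $y_{t+1}\le q+y_t+0.03<0.8$.
\item If $y_t\ge3/4$, then both entries of $\alpha_t$ are at least $0.05$. Hence $\beta_t/100\le\alpha_t/3$, and so $\rho_t\le I\otimes\alpha_t/3$. By \eqref{eq:unital}, each basis state now has probability at most $y_t/3$ in $\sigma_t$. Thus $w_t\le y_t/3$ and
\[
y_{t+1}\le q+cy_t-(1-q)\Delta\,(y_t/3-w_t).
\]
\end{itemize}

Let $\pi_j^*$ be the stationary policy that measures $S$ and plays $0,1,j$ on $s_0,s_1,s_2$. It satisfies $y^*_{t+1}=q+cy_t^*$, so $y_t^*\ge q/(1-c)\ge30/31$. Define
\[
e_t=\min\{y_t^*-y_t,\,0.1\},\qquad h_t=(1-q)\Delta\max\{1/4-w_t,\,0\}.
\]
Note that $ce_t+h_t\le0.1(1-q)+q/40\le0.1$. In both cases above, it follows that $e_{t+1}\ge ce_t+h_t$. Since $e_0=0$ and $1-\gamma c\le3/H$,
\begin{equation}\label{eq:gap}
v(\pi^*_j)-v(\pi)\ge\sum_t\gamma^te_{t+1}\ge\frac H3\sum_t\gamma^th_t .
\end{equation}

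Now compare the two environments, which we indicate by superscripts. The states $\sigma_t^{(0)}$ and $\sigma_t^{(1)}$ are within trace distance $t\Delta$. Hence $w_t^{(0)}+w_t^{(1)}\le1/3+0.01+t\Delta$, which gives
\[
h_t^{(0)}+h_t^{(1)}\ge(1-q)\Delta(0.15-t\Delta).
\]
By \eqref{eq:gap} and $\sum_tt\gamma^t\le H^2$, the two optimality gaps of $\pi$ add up to at least
\[
\tfrac H3\cdot0.99\,\Delta\,(0.15H-\Delta H^2)\ge0.0165\,\Delta H^2>2\varepsilon .
\]
So no policy is $\varepsilon$-optimal in both environments.

\subsection{Distinguishing the environments}

A successful algorithm therefore identifies $j$ with probability at least $2/3$. One call to the environment, on any input, can be simulated from two independent coins. Their biases are $(1-q)p$ and $(1-q)(p+\Delta)$, in an order determined by $j$.

The relative entropy between coins of biases $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$, which here is at most $11H\Delta^2$. For an algorithm with $N$ calls, Pinsker's inequality gives $22NH\Delta^2\ge2/9$. Hence $N\ge H^3/(4\cdot10^6\varepsilon^2)$. \qed

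\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The construction combines a combination lock \cite{KAL16} with a search for an unknown frequency, a task whose hardness is familiar in sensing \cite{AMCHC25}. It also uses a random encoding against tampering, in the spirit of \cite{ABW09}.

\subsection{The logical environment}

Set
\[
\alpha=\frac1{10k},\qquad q=\frac{20k}H,\qquad p=20kq=\frac{400k^2}H .
\]
The unknown parameter is $\theta\in[0,\alpha]^k$. The logical state consists of a label in $\{1,\dots,k,\mathrm{win},\mathrm{lose}\}$, a qubit called the \emph{dial}, and a sign $h\in\{\pm1\}$. Initially the label is $1$, the dial has Bloch vector $\hat x$, and $h$ is uniform. The labels win and lose are absorbing. The reward is $1$ when the label is win, and $0$ otherwise.

At label $i\le k$ and action $a\in\{0,1\}$, the environment first rotates the dial about $\hat z$ by the angle $\theta_i-\alpha a$. It then does the following.
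\begin{itemize}
\item With probability $q$, it \emph{advances}. If $i<k$, the label becomes $i+1$, the dial is set to $h\hat x$, and $h$ is redrawn uniformly. If $i=k$, the label becomes win when $h=1$ and lose when $h=-1$.
\item If it does not advance, then with probability $p$ it \emph{copies}: it measures the dial along $\hat x$ and overwrites $h$ with the outcome.
\end{itemize}

Consider the policy that, at time $t$ and label $i$, plays $a=\lfloor(t+1)\theta_i/\alpha\rfloor-\lfloor t\theta_i/\alpha\rfloor$. The net rotation over any interval within a stage is then less than $\alpha$ in absolute value. So each copy reverses the dial with probability at most $\alpha^2/4$. The expected number of copies is at most $kp/q=20k^2$, and a given stage has no copy with probability at most $q/p$. The policy therefore wins with probability at least $1-5k^2\alpha^2-kq/p=0.9$.

The time $\tau$ at which an absorbing label is reached has mean $k/q=H/20$, so $\Ex[1-\gamma^\tau]\le0.05$. Thus this policy has value at least $0.85H$. It follows that
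\begin{equation}\label{eq:win}
\text{every $(H/10)$-optimal policy wins with probability at least $3/4$.}
\end{equation}

\subsection{Encoding}

For a one-qubit Pauli operator $P$, let $D_P\in SO(3)$ be its action on Bloch vectors.

\begin{lemma}\label{lem:key}
There are rotations $O_\kappa\in SO(3)$, for $\kappa\in\{0,1\}^{16}$, such that
\[
T_{P,\nu}=2^{-16}\sum_\kappa O_{\kappa\oplus\nu}^{\mathsf T}D_PO_\kappa
\]
has operator norm at most $1/2$ whenever $(P,\nu)\ne(I,0)$.
\end{lemma}
\begin{proof}
Choose the rotations independently from the Haar measure. If $\nu=0$ and $P\ne I$, the terms are independent with mean $(\Tr D_P/3)I=-I/3$. If $\nu\ne0$, pairing $\kappa$ with $\kappa\oplus\nu$ gives an average of $2^{15}$ independent terms with mean zero. All entries lie in $[-1,1]$.

By Hoeffding's inequality, some entry of some $T_{P,\nu}$ deviates from its mean by more than $1/18$ with probability at most $72\cdot2^{16}\exp(-2^{15}/648)<1$. Outside this event, the norms in question are at most $1/3+3/18=1/2$.
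\end{proof}

Let $S$ consist of the label and two registers $Y,Y'$ of $18$ qubits each, so that $\dim S=4^{18}(k+2)$. Between steps, $Y'$ is maximally mixed. The register $Y$ holds the sign $h$, a fresh uniform key $\kappa$, and the dial rotated by $O_\kappa$.

At each step the environment measures the action, the label, the sign and the key, and discards $Y'$. It undoes the rotation named by the measured key, performs the logical step, and encodes afresh. This is a CQC controlled by $A$.

Let $\mathcal B$ be the label basis tensored with the Bell basis of $YY'$. The operators diagonal in the Bell basis are spanned by $Q\otimes\overline Q$, where $Q$ ranges over the Pauli operators on $Y$. The policy described above reads only the label, so it belongs to $\cP_{\mathcal B}$.

Consider one step of a fixed-basis learner, including any measurement of its own registers. At a given label, its Kraus operators have the form $\sum_QQ\otimes\overline Q\otimes B_{Q,x}$, where $B_{Q,x}$ acts on the learner's registers. Suppose that $Y$ is in a state $\omega$ and that the learner is in an uncorrelated state $\varrho$. Since $Y'$ is maximally mixed and is discarded, the cross terms vanish, and the result is
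\[
\sum_{Q,x}Q\omega Q^\dagger\otimes B_{Q,x}\varrho B_{Q,x}^\dagger .
\]
Taking the normalized partial trace of the completeness relation over $Y'$ gives $\sum_{Q,x}B_{Q,x}^\dagger B_{Q,x}=I$. In effect, the learner measures its own registers and applies the resulting Pauli operator $Q$ to $Y$.

We may reveal to the learner all the operators $Q$, the actions and the labels. By induction, conditionally on the classical record, the learner's state is uncorrelated with $Y$ and does not depend on $\theta$. A Pauli operator $Q$ multiplies $h$ by a known sign and shifts the key by some $\nu$. It acts on the dial's Bloch vector by $T_{P,\nu}$, where $P$ is its factor on the dial. This map is either the identity or has norm at most $1/2$. In the second case we call the step \emph{disturbing}.

\subsection{The signal in one trajectory}

The \emph{transcript} of a trajectory is its record up to the last advance, without the outcome win or lose. Given the earlier record, the law of the transcript does not depend on $\theta$. Given the transcript, copies still occur independently with probability $p$ at the non-advancing steps. Write the probability of winning, given the transcript, as $(1+B(\theta))/2$.

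\begin{lemma}\label{lem:signal}
For every transcript and $\theta$ uniform on $[0,\alpha]^k$, we have $\Ex_\theta|B(\theta)|\le\beta:=(8\pi p/\alpha)^{k/2}$.
\end{lemma}
\begin{proof}
Let $B_i(\theta_i)$ be the mean of $h$ at the $i$-th advance when stage $i$ starts with the dial at $\hat x$. All averaged operations act linearly on the Bloch vector, and $h$ has mean zero if there is no copy. So starting at $-\hat x$ gives $-B_i$, and hence $B=\prod_iB_i(\theta_i)$. It suffices to prove $\Ex|B_i|\le\sqrt{8\pi p/\alpha}$.

Number the non-advancing steps of the stage $1,\dots,N$. Only the event that a copy occurs contributes to $B_i$. On that event, let $s'$ be the time of the second-to-last copy, with $s'=0$ if there is only one copy, and put $n=N-s'$. The probability of the value $n$ is
\[
w_n=np^2(1-p)^{n-1}\quad(n<N),\qquad w_N=Np(1-p)^{N-1}.
\]
In particular, $\sum_nw_n/n\le p$.

Condition on $s'$. The time $s$ of the last copy is uniform on $(s',N]$, and is independent of the dial at time $s'$. The conditional mean of the final sign is therefore $\frac1n\sum_s\epsilon_sx_s$. Here $\epsilon_s=\pm1$ is fixed by the transcript, and $x_s$ is the $\hat x$-component of the mean Bloch vector at time $s$ when no copy has occurred since $s'$.

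Cut $(s',N]$ into intervals $J_0,J_1,\dots$, starting a new interval at each disturbing step. On $J_r$ the dial is only rotated, so
\[
x_s=\operatorname{Re}\big(z_re^{\mathrm i(s\theta_i+\phi_s)}\big),\qquad|z_r|\le2^{-r}.
\]
The phases $\phi_s$ are fixed by the actions. The number $z_r$ may depend on $\theta_i$, but not on $s$. By Parseval's identity,
\[
\Ex_{\theta_i}\Big|\sum_{s\in J_r}\epsilon_se^{\mathrm i(s\theta_i+\phi_s)}\Big|^2
\le\frac1\alpha\int_0^{2\pi}\Big|\sum_{s\in J_r}\epsilon_se^{\mathrm i(s\vartheta+\phi_s)}\Big|^2d\vartheta\le\frac{2\pi n}\alpha .
\]
Summing over $r$ gives $\Ex_{\theta_i}|\frac1n\sum_s\epsilon_sx_s|\le\sqrt{8\pi/(\alpha n)}$. By the Cauchy--Schwarz inequality,
\[
\Ex|B_i|\le\sum_nw_n\sqrt{\frac{8\pi}{\alpha n}}\le\sqrt{\frac{8\pi p}{\alpha}}. \qedhere
\]
\end{proof}

\subsection{Completing the proof}

Consider a successful learner that uses at most $K$ trajectories. Compare it with a null experiment, in which each outcome win or lose is a fair coin. Couple the two experiments until their first disagreement. A completed trajectory causes a disagreement with probability $|B(\theta)|/2$, and an unfinished one causes none. In the null experiment the transcripts are independent of $\theta$. By Lemma~\ref{lem:signal}, for uniform $\theta$, the experiments disagree with probability at most $K\beta/2$.

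In the null experiment, the output policy is also independent of $\theta$. By \eqref{eq:win}, it can be $(H/10)$-optimal only if the mean of $B(\theta)$ over its transcripts is at least $1/2$. By Lemma~\ref{lem:signal} and Markov's inequality, this has probability at most $2\beta$. Therefore
\[
\tfrac23\le\tfrac12K\beta+2\beta .
\]

Finally, $8\pi p/\alpha=32000\pi k^3/H$. Take $C=3\cdot4^{18}$, so that $\dim S\le Ck$. For $H\ge Ck^3$ we have $p,q<1$ and $\beta\le1/12$. Hence $K\ge1/\beta\ge(H/(Ck^3))^{k/2}$. \qed

\end{document}
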